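# Exact Cross-Validation for the Lasso in Three Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation (LOOCV) for the Lasso is commonly approximated by one Newton step on the support of the full-data fit. This step is exact when deleting a point changes no signs. But once many variables are selected, a typical deletion does change signs, and existing theory only bounds the resulting error. We ask what happens if one updates the support and takes another step. For linear regression with $N$ observations and $D$ independent Gaussian covariates, we prove that three steps return the exact leave-one-out fit with probability tending to one, even when the support size $s$ is a constant fraction of $N$. Five steps are exact on all folds at once. We need no sparsity of the true parameter, no beta-min condition, and no ridge term. When the support contains many false positives, we determine, for every $k$, the exponent of the probability that more than $k$ steps are needed. In particular, the third step becomes necessary at $s=N^{5/6}$. As a consequence, exact LOOCV can be computed with high probability in $O(Ns^2+D)$ operations, essentially the cost of the one-step approximation.

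## 1 Introduction

LOOCV assesses a fitted model by refitting it $N$ times, and a large literature seeks to avoid these refits. For $\ell_1$ penalties, the standard shortcut is a single Newton step ("NS") restricted to the fitted support (Obuchi and Kabashima, 2016; Wang et al., 2018; Rad and Maleki, 2020). Stephenson and Broderick (2020) justify it by proving that, under incoherence and beta-min conditions, every fold recovers the same support. They also observe, in their Appendix D.4, that NS is *exact* for linear regression whenever the signs of the fit do not change.

Outside of support recovery, the signs do change. When $D$ is proportional to $N$, the experiments of Auddy et al. (2024) indicate that roughly $\sqrt N$ variables enter or leave with each deletion. There are three natural responses.

(#1) One can keep the single step and bound its error. Auddy et al. (2024) prove consistency for the elastic net. Lin et al. (2026) and Bellec (2025, 2026) obtain errors of order $N^{-1/2}$, up to logarithms, for strongly convex nonsmooth penalties.

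(#2) One can compute exact fits by following a piecewise linear path through the changes of support, one at a time (Garrigues and El Ghaoui, 2008; Burn, 2025). The work then grows with the number of changes.

(#3) One can correct all violated optimality conditions at once and take another Newton step. This is the primal-dual active set method, also known as block principal pivoting (Júdice and Pires, 1994; Hintermüller et al., 2002). It is exact in one step from a sufficiently small neighborhood of the solution (Fischer and Kanzow, 1996; see Huang et al., 2018, for the Lasso). But that theory does not cover a starting point with $\sqrt N$ wrong signs. For smooth objectives, Zou et al. (2025) show that a second Newton step is needed for certified data removal in high dimensions. There the steps reduce the error without eliminating it.

We determine how many steps option #3 needs. The answer for a given fold is one, two, or three, and the transitions occur at support sizes $N^{1/2}$ and $N^{5/6}$ (Theorems 1 and 2). Thus the error bounded in #1 can be removed entirely, and we show that doing so adds nothing to the order of the running time beyond one pass over the gradient (Proposition 2).

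**Scope.** We study squared loss with independent Gaussian covariates. The results in #1 allow correlated covariates and other losses. In exchange, we treat the Lasso without a ridge term, allow $D$ to be any polynomial in $N$, and obtain matching upper and lower bounds.

## 2 Overview of the iteration

Given data $(x_n,y_n)\in\mathbb R^D\times\mathbb R$ for $n\in[N]$, let $\hat\theta$ minimize $\frac1{2N}\sum_m(y_m-x_m^T\theta)^2+\lambda\|\theta\|_1$. Keeping the same $1/N$ scaling, define
$$F_{\setminus n}(\theta):=\frac1{2N}\sum_{m\ne n}(y_m-x_m^T\theta)^2,\qquad \hat\theta_{\setminus n}:=\arg\min_\theta\,F_{\setminus n}(\theta)+\lambda\|\theta\|_1,$$
and $S_n:=\operatorname{supp}\hat\theta_{\setminus n}$. For continuously distributed covariates, these minimizers are almost surely unique (Tibshirani, 2013).

**Repeated Newton steps.** Start from $\sigma^{(0)}:=\operatorname{sign}\hat\theta$. For $k=1,2,\dots$:

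1. Set $\theta^{(k)}_j=0$ wherever $\sigma^{(k-1)}_j=0$. On the other coordinates, solve the linear system $-\nabla_jF_{\setminus n}(\theta^{(k)})=\lambda\sigma^{(k-1)}_j$.
2. Set $z^{(k)}:=\theta^{(k)}-\nabla F_{\setminus n}(\theta^{(k)})$ and $\sigma^{(k)}_j:=\operatorname{sign}(z^{(k)}_j)\,1\{|z_j^{(k)}|>\lambda\}$.

The first iterate $\theta^{(1)}$ is the usual NS approximation. If $\sigma^{(k)}=\sigma^{(k-1)}$, then $\theta^{(k)}$ satisfies the optimality conditions, so the iteration certifies its own answer. Our object of study is
$$K_n:=\min\{k\ge1:\theta^{(k)}=\hat\theta_{\setminus n}\}.$$
We set $K_n=\infty$ if there is no such $k$ or if a singular system is met first.

## 3 Problems with a moving support

We first give a heuristic for the answer. Call the *margin* of a variable its distance to entering or leaving the support, measured in units of $N^{-1/2}$. If $s$ variables are selected, many of them by chance, about $su$ variables should have margin below $u$.

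Deleting a point moves each margin by about $\delta_0=N^{-1/2}$. So about $m_0=s\delta_0$ variables start with the wrong status. After a Newton step, each of them is off by about $\delta_0$. These errors reach any other variable through sample correlations of size $N^{-1/2}$ with random signs, and so they move its margin by about $\delta_1=\delta_0\sqrt{m_0/N}$. Repeating the argument suggests the recursion
$$\delta_0:=N^{-1/2},\qquad m_i:=\max(1,s\delta_i),\qquad \delta_{i+1}:=\delta_i\sqrt{m_i/N}.\tag{1}$$
For $s$ of order $N$, the predicted numbers of wrong signs are $N^{1/2}$, $N^{1/4}$, and $N^{-1/8}$. The third linear system should therefore be the correct one.

Two problems stand between this heuristic and a proof. First, we need the distribution of the margins at scales below $1/N$. Second, the set of wrong signs depends discontinuously on the correlations whose signs we called random.

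We address the first problem with an exact density for the fit. It builds on the change of variables of Zhou (2014) and on the determinant-weighted conditional law of Bellec (2025, 2026). For the second, we compare the iteration with copies that omit a few variables, a technique we take from El Karoui (2018) and Ma et al. (2020). Counting small margins is also central in Auddy et al. (2024) and Lin et al. (2026). The new step is to control near-ties at every iterate, which lets the comparison survive the discontinuities.

## 4 Number of steps in high dimensions

Our first assumption fixes the model. The unit noise variance is only a normalization.

**Assumption 1.** The $x_n\sim\mathcal N(0,I_D)$ and $\varepsilon_n\sim\mathcal N(0,1)$ are all independent, and $y_n=x_n^T\theta^*+\varepsilon_n$.

We next restrict how the problem grows with $N$.

**Assumption 2.** For a constant $C_0$, we have $D\le N^{C_0}$, $\|\theta^*\|_2\le N^{o(1)}$, and $\lambda=N^{-1/2+o(1)}$.

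This range of $\lambda$ includes both $\sqrt{\log(D)/N}$, used for support recovery, and $1/\sqrt N$, used when $D$ is proportional to $N$. Our bounds are stated in terms of a ceiling $s$ on the size of the fitted support.

**Assumption 3.** For constants $\alpha\in[0,1]$ and $c_0>0$, the deterministic sequence $s$ satisfies $s=N^{\alpha+o(1)}$ and $1\le s\le\min\{D,(1-c_0)N\}$.

Under Assumption 3, Eq. (1) gives $s\delta_i=N^{\beta_i+o(1)}$, where
$$\beta_0:=\alpha-\tfrac12,\qquad \beta_{i+1}:=\beta_i+\tfrac12\max(\beta_i,0)-\tfrac12.$$
The $\beta_i$ are decreasing. Define $\gamma_k:=\sum_{i=0}^{k-1}\min(\beta_i,0)$.

### 4.1 Upper bound

**Theorem 1 (Upper bound).** *Take Assumptions 1–3. For every fixed $k\ge1$ and every fold $n$,*
$$\Pr[K_n>k,\ |S_n|\le s]\le N^{\gamma_k+o(1)}.$$
*In particular, for every $\alpha$, this probability is at most $N^{-1/8+o(1)}$ for $k=3$, at most $N^{-3/4+o(1)}$ for $k=4$, and at most $N^{-15/8+o(1)}$ for $k=5$.*

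All proofs appear in Appendix A. A union bound over folds gives
$$\Pr\Big[\max_nK_n>5\Big]\le \Pr\Big[\max_n|S_n|>s\Big]+N^{-7/8+o(1)}.\tag{2}$$
In the same way, four steps suffice for all folds when $\alpha<17/18$, and three suffice when $\alpha<2/3$. If $D\le(1-c_0)N$, we may take $s=D$, and the restriction on $|S_n|$ disappears. For larger $D$ proportional to $N$, see Miolane and Montanari (2021) on the concentration of the support size.

### 4.2 Lower bound

A support made only of large true coefficients does not move. So a lower bound requires variables selected by chance.

**Assumption 4.** We have $\alpha>0$. With probability tending to one, $|S_n|\le s$ and $S_n$ contains at least $N^{\alpha-o(1)}$ indices $j$ with $\theta_j^*=0$.

**Theorem 2 (Lower bound).** *Take Assumptions 1–4. For every fixed $k\ge1$,*
$$\Pr[K_n>k,\ |S_n|\le s]=N^{\gamma_k+o(1)}.$$
*If $\beta_{k-1}>0$, this probability tends to one.*

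Together, the two theorems give the following values with probability tending to one.

| Support exponent | $0<\alpha<1/2$ | $1/2<\alpha<5/6$ | $5/6<\alpha\le1$ |
|---|---|---|---|
| $K_n$ | 1 | 2 | 3 |

At $\alpha=1$, the expected numbers of folds with $|S_n|\le s$ that need a fourth, fifth, and sixth step are $N^{7/8+o(1)}$, $N^{1/4+o(1)}$, and $N^{-7/8+o(1)}$. Every column of the table occurs:

**Proposition 1.** *Take Assumption 1 with $\theta^*=0$, $D=\lfloor N/2\rfloor$, and $\sqrt N\lambda=\max\{1,\sqrt{2(1-\alpha)\log N}\}$, where $\alpha\in(0,1]$. Then Assumptions 2–4 hold for a suitable $s$.*

### 4.3 Computation time

Computing NS for all folds takes $O(Ns^2)$ operations (Stephenson and Broderick, 2020, Proposition 1). The later steps cost less than the first, because all folds draw their changes from one small pool of variables.

**Proposition 2.** *Take Assumptions 1–3 with $\alpha>0$. Suppose we are given $s$, $\hat\theta$, and the gradient of the full-data loss at $\hat\theta$. Outside an event whose probability is bounded as in Eq. (2), all $N$ fits $\hat\theta_{\setminus n}$ can be computed exactly in $O(Ns^2+D)$ arithmetic operations. They can be computed and certified in $O(NDs)$ operations.*

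## 5 Conclusions and future work

Support stability is the condition under which one Newton step is exact. We have shown that, in the Gaussian linear model, losing it costs a typical fold at most two further steps.

Our results are asymptotic, and we report no experiments. Since $N^{-1/8}$ decays slowly, in practice one should iterate until the signs repeat rather than stop at three steps.

Several questions remain. Our lower bound for the slowest folds concerns their expected number, and we have not shown that $\max_nK_n=5$ with high probability at $\alpha=1$. Correlated covariates may change the exponents, since one wrong variable can then have a large effect on another. Finally, for logistic regression no finite number of Newton steps is generally exact, but one can still ask when the signs settle.

## Appendix A: Proofs from Section 4

### A.1 Notation and useful results

Divide the covariates by $\sqrt N$, and multiply $\lambda$ and all parameter vectors by $\sqrt N$. The sign patterns are unchanged. The objective becomes $\frac12\|y-X\theta\|^2+\lambda\|\theta\|_1$, where $X$ has $\mathcal N(0,1/N)$ entries and $\lambda=N^{o(1)}$. Unmarked norms are Euclidean or operator norms.

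An event is *negligible* if its probability is $O(N^{-A})$ for every $A$. We write $c,C$ for positive constants and $L$ for a deterministic sequence with $1\le L\le N^{o(1)}$. All three may change between lines. We write $U\prec V$ if $|U|\le LV$ outside a negligible event. By a diagonal argument, it suffices to check this with $N^\zeta$ in place of $L$ for each $\zeta>0$. Our bounds are uniform in their coordinate indices, so they hold simultaneously for polynomially many indices. The number of Newton steps is always fixed.

We use four standard results.

- The singular values of a $d\times p$ standard Gaussian matrix, $p\le d$, lie within $\sqrt p+u$ of $\sqrt d$ except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- A $d\times D$ standard Gaussian matrix $Y$ satisfies $\|Yv\|/\sqrt d\ge\frac14\|v\|-9\sqrt{\log(D)/d}\,\|v\|_1$ for all $v$, except with probability $Ce^{-cd}$ (Raskutti et al., 2010, Theorem 1).
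- The Schur complement of a $p\times p$ block of a Wishart matrix is Wishart, with $p$ fewer degrees of freedom and the corresponding Schur complement as covariance. For identity covariance and $d$ degrees of freedom, the successive pivots are independent $\chi^2_d,\chi^2_{d-1},\dots$ variables (Muirhead, 1982).
- If $v^TMv>0$ for all $v\neq0$, then for every $q$ there is a unique $v\ge0$ with $q+Mv\ge0$ and $v^T(q+Mv)=0$ (Cottle et al., 1992). We call $v$ the solution of $\mathrm{LCP}(q,M)$.

Fix a fold $n$. Let $(X,y)$ be its training data, with $N'=N-1$ rows and noise vector $\varepsilon$. Write $\theta:=\hat\theta_{\setminus n}$ and $S:=S_n$, and define
$$r:=y-X\theta,\quad R:=\|r\|,\quad g:=X^Tr,\quad z:=\theta+g,$$
$$h:=\theta-\theta^*,\quad \rho^2:=N+\|h\|^2,\quad \xi:=R+h^Tg/R=\varepsilon^Tr/R.$$
Soft thresholding $z$ at $\lambda$ gives $\theta$, so all these quantities are functions of $(z,r)$. The margins and the sets of wrong signs are
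$$\mu_j:=\big||z_j|-\lambda\big|,\qquad B_i:=\{j:\sigma_j^{(i)}\ne\operatorname{sign}\theta_j\}.$$
Note that $m_i\le\sqrt N$ and $\delta_{i+1}\le N^{-1/4}\delta_i$ in Eq. (1).

### A.2 Proof of Theorem 1 (Upper bound)

Work on $\{|S|\le s\}$, and let $\bar\mu_i$ be the largest margin in $B_i$. Lemmas 4 and 6 below, transferred by Eq. (6), give two facts outside a negligible event. First, $K_n>k$ exactly when $B_0,\dots,B_{k-1}$ are all nonempty. Second,
$$\bar\mu_i\le L\delta_i,\qquad \bar\mu_{i+1}\le LN^{-1/2}|B_i|\,\bar\mu_i.$$

Let $i_0$ be the first index with $\beta_{i_0}\le0$. If $i_0\ge k$, there is nothing to prove. For $i\ge i_0$, Lemma 2(c) gives $|B_i|\le L$, and hence $\bar\mu_{i+1}<\bar\mu_i$. So $K_n>k$ requires *distinct* indices $j_{i_0},\dots,j_{k-1}$ with $\mu_{j_i}\le L\delta_i$. By Lemma 2(a,b), the probability of this event is at most $L\prod_{i=i_0}^{k-1}s\delta_i=N^{\gamma_k+o(1)}$, plus a negligible term. ∎

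The next five subsections supply the lemmas.

### A.3 Upper bound: the law of the fit

This subsection and the next also apply to the full data, with $N'=N$. Given $(z,r)$, let $w:=g/R$ and $\Gamma:=I-hh^T/\rho^2$. Let $Z$ have $N'-1$ independent $\mathcal N(0,\Gamma/N)$ rows, and put $G:=ww^T+Z^TZ$.

**Lemma 1.** *On the set where $p:=|S|\le(1-c)N$, the pair $(z,r)$ has density*
$$f(z,r)=C_{N,D}\,\Psi\,\rho^{1-N'}R^{-D}\exp\Big(-\frac{N\|g\|^2}{2R^2}-\frac{\xi^2}2\Big),\tag{3}$$
*where*
$$\Psi:=\mathbb E\det G_{SS}=\det\Gamma_{SS}\Big(1+\frac{N\,w_S^T\Gamma_{SS}^{-1}w_S}{N'-p}\Big)\prod_{i=1}^p\frac{N'-i}N.\tag{4}$$
*Given $(z,r)$, the law of $X^TX$ is the law of $G$ reweighted by $\Lambda:=\det G_{SS}/\Psi$. Moreover, $\mathbb E\Lambda^2+\mathbb E\Lambda^{-1}\le C$.*

*Proof.* First let $\theta$ be any deterministic vector, and define $r,g,h,\rho$ from it. Then $r\sim\mathcal N(0,\rho^2I/N)$. Given $r$, the rows of $X$ are independent $\mathcal N(-r_mh/\rho^2,\Gamma/N)$. Rotate $\mathbb R^{N'}$ so that $r$ points along the first axis. The first row of $X$ becomes $w^T$, and the other rows form $Z$, independently of $(r,w)$. Thus $X^TX=G$ and
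$$g\mid r\sim\mathcal N(-R^2h/\rho^2,\ R^2\Gamma/N).$$
We have $\det\Gamma=N/\rho^2$ and $\Gamma^{-1}=I+hh^T/N$, and so
$$\Big(g+\frac{R^2h}{\rho^2}\Big)^T\Gamma^{-1}\Big(g+\frac{R^2h}{\rho^2}\Big)=\|g\|^2+\frac{R^2\xi^2}N-\frac{R^4}{\rho^2}.$$
The last term cancels the exponent in the density of $r$. Hence the density $f_\theta(r,g)$ of $(r,g)$ is Eq. (3) without the factor $\Psi$.

Now fix a sign pattern $\sigma$ with support $S$. For $\theta$ supported on $S$, the map $\theta_S\mapsto g_S$ is affine with absolute Jacobian $\det(X^TX)_{SS}$. Let $u\mapsto\theta(u)$ be its inverse. Let $\Phi(\theta_S,g_{S^c},r,X^TX)$ be continuous, compactly supported, and zero near $r=0$. Integrating against a test function of $u$, changing variables, and taking expectations gives, for almost every $u$,
$$\mathbb E\big[\Phi|_{\theta=\theta(u)}\big]=\int f_\theta\big(r,(u,g_{S^c})\big)\,\mathbb E\big[\det G_{SS}\;\Phi(\theta_S,g_{S^c},r,G)\big]\,d\theta_S\,dg_{S^c}\,dr.$$
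Both sides are continuous in $u$, so the identity holds at $u=\lambda\sigma_S$. The Lasso has pattern $\sigma$ exactly when $\theta(\lambda\sigma_S)$ has signs $\sigma$ and $\|g_{S^c}\|_\infty\le\lambda$. In that case $z=(\theta_S+\lambda\sigma_S,g_{S^c})$. Summing over $\sigma$ proves Eq. (3) and the conditional law.

Finally, whiten $Z_{\cdot,S}$ and rotate $\Gamma_{SS}^{-1/2}w_S$ onto the last axis. Then $N^p\det G_{SS}/\det\Gamma_{SS}$ is a product of independent factors $\chi^2_{N'-1},\dots,\chi^2_{N'-p}$, with $Nw_S^T\Gamma_{SS}^{-1}w_S$ added to the last factor. This gives Eq. (4). Each factor $Y$ has $d\ge cN-1$ degrees of freedom and satisfies $\mathbb EY^2/(\mathbb EY)^2\le1+2/d$ and $\mathbb EY\,\mathbb EY^{-1}\le1+2/(d-2)$. Multiplying these bounds finishes the proof. ∎

### A.4 Upper bound: small margins

Let $\mathcal G$ be the set of $(z,r)$ with
$$|S|\le s,\quad R\ge\sqrt N/L,\quad \rho\le L\sqrt N,\quad -L\le\xi\le L\sqrt N,\quad \|h\|_\infty\le L.\tag{5}$$

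**Lemma 2.** *For suitable $L$ and $u_*=N^{-o(1)}$, the following hold.*

*(a) The event $\{|S|\le s\}\setminus\mathcal G$ is negligible.*

*(b) For fixed $\ell$ and $u_1,\dots,u_\ell\le u_*$,*
$$\mathbb E\big[1_{\mathcal G}\,\#\{\text{distinct }j_1,\dots,j_\ell:\ \mu_{j_i}\le u_i\ \forall i\}\big]\le N^{o(1)}\prod_i su_i.$$

*(c) On $\{|S|\le s\}$, we have $\#\{j:\mu_j\le u\}\prec1+su$ simultaneously for all $u\le u_*$.*

*Proof.* (a) Comparing $\theta$ with $0$ gives $\|X\theta\|\le2\|y\|\prec\sqrt N$ and $\|\theta\|_1\le\|y\|^2/(2\lambda)\prec N$. The inequality of Raskutti et al. then gives $\rho\prec\sqrt N$.

Let $p_0:=\lfloor N/\log^2N\rfloor$. There are $e^{o(N)}$ sets $T$ of size at most $p_0$. So outside a negligible event, each has $\|X_{\cdot,T}\|\le3$, and $y$ is at distance at least $\sqrt N/2$ from the span of $X_{\cdot,T}$. If $|S|\le p_0$, then $R\ge\sqrt N/2$. Otherwise, take $T\subset S$ of size $p_0$ to get $\lambda\sqrt{p_0}=\|g_T\|\le3R$.

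Next, $\xi\le\|\varepsilon\|\prec\sqrt N$. The residual is the projection of $y$ onto the convex set $\{r:\|X^Tr\|_\infty\le\lambda\}$. Projections are monotone, so $\varepsilon^Tr\ge\varepsilon^Tr_0$, where $r_0$ is the residual for the response $X\theta^*$. The vector $r_0$ is independent of $\varepsilon$, and $\|r_0\|\le\|X\theta^*\|\prec\sqrt N$. Hence $\xi\ge-L$.

The remaining arguments compare $f$ at points $z,z'$ that differ in a bounded number of coordinates. By Eq. (4), if both have $\rho\le L\sqrt N$, $R\ge\sqrt N/L$, and support size at most $s+O(1)$, then their values of $\Psi$ agree up to a factor $L$.

Suppose the first four conditions of Eq. (5) hold and $u:=|h_j|\ge2(\lambda+1)$. Replace $z_j$ by any $z_j'\in[\theta_j^*,\theta_j^*+1]$, so that $|h_j'|\le\lambda+1$. Then $(\rho'/\rho)^{N'-1}\le e^{-u^2/L}$. Also $N\|g\|^2/R^2$ changes by at most $L$, and $\xi$ changes by at most $Lu/\sqrt N$. Since $u\le\rho$, the change in $\xi^2$ is at most $Lu$. So for some $L_1=N^{o(1)}$ with $L_1\ge\lambda+1$,
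$$f(z,r)\le e^{-u^2/L_1+L_1u}f(z',r).$$
Average over $z_j'$, and integrate over the region $u\ge2L_1^2\log N$, where the exponential is at most $N^{-u}$. That region is negligible. A union bound over $j$ proves (a).

(b) Suppose $(z,r)\in\mathcal G$ and $\mu_{j_i}\le u_i$ for all $i$. Move each $z_{j_i}$ to any point of the same sign with magnitude in $(\lambda,\lambda+u_*]$. By Eq. (5), $\log(f/\Psi)$ changes by at most $\ell Lu_*$. Choose $u_*\le\min(1/L,\lambda/2)$. Averaging over the new coordinates and integrating over the old ones gives
$$\Pr[\mathcal G,\ \mu_{j_i}\le u_i\ \forall i]\le N^{o(1)}\prod_i\frac{2u_i}{u_*}\cdot\Pr[j_1,\dots,j_\ell\in S,\ |S|\le s+\ell].$$
The last probability sums to at most $(s+\ell)^\ell$ over all tuples.

(c) Part (b) bounds every factorial moment of the count. Apply Markov's inequality on a dyadic grid of $u\in[1/N,u_*]$, and use monotonicity in $u$. ∎

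Call $(z,r)$ *regular* if it lies in $\mathcal G$, all its margins are positive, and $\#\{j:\mu_j\le u\}\le L(1+su)$ for all $u\le u_*$. On $\{|S|\le s\}$, regularity fails with negligible probability.

### A.5 Upper bound: the response matrix

Fix a regular $(z,r)$, with $N'=N-1$. Flip the signs of columns so that $z\ge0$. Let $x\sim\mathcal N(0,I/N)$ and $\varepsilon_n$ be the held-out covariate and noise. The whole iteration is a function of $(z,G,x,\varepsilon_n)$. Let $Q$ be the unweighted Gaussian law of $(Z,x,\varepsilon_n)$. Lemma 1 and Cauchy–Schwarz give, for any event $\mathcal A$ about the iteration,
$$c\,Q(\mathcal A)^2\le\Pr[\mathcal A\mid z,r]\le C\,Q(\mathcal A)^{1/2}.\tag{6}$$
In Lemmas 3–6 and 8, probabilities refer to $Q$, and all bounds are uniform over regular $(z,r)$.

For a vector $\theta'=\theta+\Delta$ and a scalar $t$, let $g':=X^T(y-X\theta')+tx$. Define
$$(b_j,v_j):=\begin{cases}(\theta_j',\ \lambda-g_j'),&j\in S,\\(\lambda-g_j',\ \theta_j'),&j\notin S.\end{cases}$$
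Solving $g-g'=G\Delta-tx$ for $b$ gives
$$b=\mu+Mv+ta,\qquad M:=\begin{pmatrix}G_{SS}^{-1}&-G_{SS}^{-1}G_{SS^c}\\ G_{S^cS}G_{SS}^{-1}&G_{S^cS^c}-G_{S^cS}G_{SS}^{-1}G_{SS^c}\end{pmatrix},\tag{7}$$
where $a:=Mx_S-x_{S^c}$. Here and below, subvectors are padded with zeros as needed. We call $M$ the *pivot* of $G$ on $S$. Define $M^0$ and $a^0$ in the same way from $H:=Z^TZ$. Let $O$ and $O^0$ be the off-diagonal parts of $M$ and $M^0$. Finally, let $W:=\{j:\mu_j\le N^{-2/5}\}$, so that $|W|\le LN^{3/5}$.

**Lemma 3.**

*(a) For each $j$ there is a $\sigma$-field $\mathcal H_j$ that contains $x$, $\varepsilon_n$, and all entries of $M^0$ outside row and column $j$, with the following property. If $v$ is $\mathcal H_j$-measurable and supported in $(S\cup W)\setminus\{j\}$, then given $\mathcal H_j$, the variable $(M^0v)_j$ is $\mathcal N(\nu,\varsigma^2)$ with $|\nu|\prec\varsigma\prec\|v\|/\sqrt N$.*

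*(b) For $l\in S\cup W$ and all $j$, we have $|O_{jl}|+|O^0_{jl}|\prec N^{-1/2}$. All entries of $M-M^0$ and $a-a^0$ are $\prec1/N$, and $\|a\|_\infty\prec N^{-1/2}$.*

*(c) Outside a negligible event, $\|M_{WW}\|\le C$ and $v^TMv\ge c\|v\|^2$ for all $v$ supported in $W$. The same holds for $M^0$.*

*Proof.* (a) The eigenvalues of $\Gamma$ lie in $[1/L,1]$, and $|S\cup W|\le(1-c_0/2)N$. So outside a negligible event, the block of $H$ on $S\cup W$ has eigenvalues in $[1/L,C]$. Let $\Delta$ correspond to $v$ when $G$ is replaced by $H$ and $t=0$. Then $\|Z\Delta\|^2=v^TM^0v\prec\|v\|^2$, and hence $\|\Delta\|\prec\|v\|$. Write $Z_j$ for column $j$ of $Z$.

If $j\notin S$, let $\mathcal H_j$ be generated by $Z_{-j},x,\varepsilon_n$. Then $(M^0v)_j=Z_j^TZ\Delta$, and $Z\Delta$ is measurable. From the formula for $\Gamma^{-1}$,
$$Z_j\mid\mathcal H_j\sim\mathcal N\Big(-\frac{h_jZ_{-j}h_{-j}}{N+h_j^2},\ \frac{I}{N+h_j^2}\Big).$$
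By Eq. (5), the mean has norm $\prec N^{-1/2}$. The claim follows, with $\varsigma^2=v^TM^0v/(N+h_j^2)$.

If $j\in S$, let $P$ project onto $Z_j^\perp$, and let $\mathcal H_j$ be generated by $Z_j,PZ_{-j},x,\varepsilon_n$. The condition $v_j=0$ reads $Z_j^TZ\Delta=0$. Eliminating $\Delta_j$ shows that $M^0_{-j,-j}$ is the pivot of $Z_{-j}^TPZ_{-j}$ on $S\setminus\{j\}$. So this block and $\Delta_{-j}$ are measurable, and
$$(M^0v)_j=\Delta_j=-\Delta_{-j}^T\,Z_{-j}^TZ_j/\|Z_j\|^2.$$
Given $\mathcal H_j$, the vector $Z_{-j}^TZ_j/\|Z_j\|^2$ is Gaussian. Its mean $\Gamma_{-j,j}/\Gamma_{jj}$ has norm at most $L/\sqrt N$. Its covariance is a Schur complement of $\Gamma$, with eigenvalues in $[1/L,1]$, divided by $N\|Z_j\|^2$. The claim follows because $\|Z_j\|\in[1/2,2]$ outside a negligible event.

(b) Part (a) with $v=e_l$ bounds $O^0_{jl}$. Let $\psi:=M^0w_S-w_{S^c}$. The entries of $w$ and $x$ are $\prec N^{-1/2}$, and $M^0_{jj}\prec1$ for $j\in S$. So part (a) with $v=w_{S\setminus j}$ and $v=x_{S\setminus j}$ gives $\|\psi\|_\infty+\|a^0\|_\infty\prec N^{-1/2}$. By the Sherman–Morrison formula,
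$$M=M^0-\frac{\psi\,(\psi_S-\psi_{S^c})^T}{1+w_S^TH_{SS}^{-1}w_S}.$$
This bounds $M-M^0$. It also bounds $a-a^0$, because $x$ is independent of $\psi$ and so $\psi_S^Tx_S\prec N^{-1/2}$.

(c) The block $M^0_{WW}$ is the pivot on $S\cap W$ of the matrix $\Sigma$ obtained from $H$ by taking the Schur complement of $S\setminus W$ and restricting to $W$. The matrix $N\Sigma$ is Wishart with $\tau N:=N-2-|S\setminus W|\ge cN$ degrees of freedom. Its covariance $I-h_Wh_W^T/(\rho^2-\|h_{S\setminus W}\|^2)$ is within $L|W|/N$ of $I$. Hence $\|\Sigma-\tau I\|\prec N^{-1/5}$. So $M^0_{WW}$ is within $o(1)$ of a diagonal matrix with entries $\tau^{\pm1}$. Finally, $\|(M-M^0)_{WW}\|\prec|W|/N$. ∎

### A.6 Upper bound: the iteration in terms of margins

Let $t:=y_n-x^T\hat\theta$. Let $v^0$ be the vector $v$ associated with $(\hat\theta,t)$. For $i\ge1$, let $v^i$ be the one associated with $(\theta^{(i)},0)$. Define the perturbations
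$$p^0:=-ta-Ov^0,\qquad p^i:=-Ov^i\quad(i\ge1).$$

**Lemma 4.** *Outside a negligible event, the iterates are well defined, $v^0$ is supported in $W$ and solves $\mathrm{LCP}((\mu+ta)_W,M_{WW})$, and*
$$B_i=\{j:\mu_j<p_j^i\}\subseteq W,\qquad v^{i+1}=-(M_{B_iB_i})^{-1}\mu_{B_i}.\tag{8}$$
*Also $|t|\prec1$, $\|p^i\|_\infty+\|v^i\|_\infty\prec\delta_0$, $|\operatorname{supp}v^i|\prec m_0$, and*
$$\|p^{i+1}\|_\infty\prec N^{-1/2}\|v^{i+1}\|_1\le CN^{-1/2}|B_i|\max_{j\in B_i}\mu_j.\tag{9}$$
*Finally, $K_n>k$ if and only if $B_{k-1}\ne\emptyset$, and then $B_0,\dots,B_{k-1}$ are all nonempty.*

For $j\in S$, a tie $\mu_j=p_j^i$ also places $j$ in $B_i$. No argument below depends on how ties are treated.

*Proof.* Let $e:=\varepsilon_n-x^Th$ be the held-out residual of $\theta$. Adding a point to the objective cannot increase its loss, so $|t|\le|e|\prec1$.

Let $v$ solve the stated LCP, and put $p:=-ta-Ov$. By Lemma 3(c),
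$$c\|v\|^2\le-v^T(\mu+ta)\le\|v\|\,\big\|((\mu+ta)_W)_-\big\|.\tag{10}$$
The negative part has $\prec m_0$ nonzero entries, each $\prec\delta_0$. Thus $\|v\|\prec N^{-1/4}$, and
$$\|p\|_\infty\prec N^{-1/2}+N^{-3/4}|\operatorname{supp}v|^{1/2}.$$
Bounding the support by $|W|$ gives $\|p\|_\infty\prec N^{-9/20}$. On the support, $0<M_{jj}v_j=p_j-\mu_j$, so $|\operatorname{supp}v|\le L(1+s\|p\|_\infty)$. Substituting gives $\|p\|_\infty\prec N^{-1/2}+N^{-1/4}\|p\|_\infty^{1/2}$, and hence $\|p\|_\infty\prec\delta_0$. The bounds on $v$ follow.

Let $\theta',g',b$ correspond to $(v,t)$. Off $W$ we have $b_j=\mu_j-p_j>0$. Also $g'>-\lambda$ in every coordinate, since $g\ge0$ and $\|g'-g\|_\infty\prec\delta_0$. Therefore $\theta'$ minimizes $\frac12\|y-X\theta'\|^2-tx^T\theta'+\lambda\|\theta'\|_1$. So does $\hat\theta$, by its optimality conditions. All minimizers share $X\theta'$ and hence $g'$, so they are supported in $S\cup W$. Those columns are linearly independent. Thus $\theta'=\hat\theta$ and $v=v^0$.

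Consider $\hat\theta$, or any iterate computed from a pattern with no negative signs. It satisfies $b_jv_j=0$ and $b_j-M_{jj}v_j=\mu_j-p_j$. So $b_j-v_j$ has the sign of $\mu_j-p_j$. With $z':=\theta'+g'$, the difference $b_j-v_j$ equals $z_j'-\lambda$ on $S$ and $\lambda-z_j'$ off $S$. This proves the formula for $B_i$, provided $z'\ge-\lambda$. That proviso holds whenever $\|p\|_\infty+\|v\|_\infty\prec\delta_0$, because then $\|z'-z\|_\infty\prec\delta_0$.

The next linear solve sets $b=0$ on $B_i$ and $v=0$ off $B_i$. This gives the formula for $v^{i+1}$, and Lemma 3(b,c) gives Eq. (9). If $\|p^i\|_\infty\prec\delta_0$, then $|B_i|\prec m_0\le\sqrt N$, and so $\|p^{i+1}\|_\infty\prec\delta_0$. Also $|v_j^{i+1}|\le C(\mu_j+|p_j^{i+1}|)\prec\delta_0$ on $B_i$. The induction therefore continues.

Since all margins are positive, $\theta^{(i+1)}=\theta$ exactly when $B_i$ is empty, and then $B_{i+1}$ is empty too. ∎

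### A.7 Upper bound: removing coordinates

Let $J\subseteq[D]$ have bounded size and depend only on $(z,r)$. We define a *reduced iteration* that omits $J$. Put $d_l:=M^0_{ll}$ for $l\in S$ and $d_l:=-1$ otherwise, and set
$$\tilde a_l:=(O^0x_{S\setminus J})_l+d_lx_l,\qquad \tilde t:=\frac{\varepsilon_n-x_{J^c}^Th_{J^c}}{1+x_{S\setminus J}^T\tilde a_{S\setminus J}}.$$
The denominator is at least $1$ and is $\prec1$. Lemma 3(b) gives $\|a-\tilde a\|_\infty\prec1/N$.

Let $\tilde v^0$ solve the LCP on $W\setminus J$ with vector $\mu+\tilde t\tilde a$ and matrix $M^0$. Put $\tilde p^0:=-\tilde t\tilde a-O^0\tilde v^0$, and continue with
$$\tilde B_i:=\{l\in W\setminus J:\mu_l<\tilde p_l^i\},\quad \tilde v^{i+1}:=-(M^0_{\tilde B_i\tilde B_i})^{-1}\mu_{\tilde B_i},\quad \tilde p^{i+1}:=-O^0\tilde v^{i+1}.$$
The quantities $\tilde t$ and $\tilde v^i$ depend only on $M^0_{J^cJ^c}$, $x_{J^c}$, and $\varepsilon_n$. The size bounds of Lemma 4 hold for the reduced iteration, with the same proof. We measure the distance between the two iterations by
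$$\eta_i^J:=\|p^i-\tilde p^i\|_\infty+N^{-1/2}\|v^i-\tilde v^i\|_1.$$

**Lemma 5.**

*(a) If $J\subseteq W$ and $u>0$, then up to a negligible term,*
$$Q\big(|\mu_j-\tilde p_j^i|\le u\ \ \forall j\in J\big)\le L\prod_{j\in J}\min(1,u/\mu_j).$$

*(b) We have $\eta_0^J\prec1/N$. With $E:=B_i\triangle\tilde B_i$,*
$$\eta_{i+1}^J\prec\frac1{\sqrt N}\sum_{l\in E}\mu_l+\frac{1+|E|}N\big(\|v^{i+1}\|_1+\|\tilde v^{i+1}\|_1\big).\tag{11}$$

*Proof.* (a) If $|\nu|\le L\varsigma$, the $\mathcal N(\nu,\varsigma^2)$ density at a point $q$ is at most $(L+1)/|q|$. So this law gives mass at most $CL\min(1,u/\mu_j)$ to $[\mu_j-u,\mu_j+u]$. The bound also holds when $\varsigma=0$.

For $i\ge1$, apply this bound given $\mathcal H_j$, using Lemma 3(a). The events for the other members of $J$ are $\mathcal H_j$-measurable, so we can remove the members of $J$ one at a time.

For $i=0$, condition instead on everything except $x_j$. The other events are again measurable. Now $\tilde p_j^0$ is Gaussian with standard deviation at least $c|\tilde t|/\sqrt N$. By Lemma 3(a), its mean is $\prec(|\tilde t|+\|\tilde v^0\|)/\sqrt N$. The analogue of Eq. (10) gives $\|\tilde v^0\|\le C|\tilde t|\,\|\tilde a_W\|\prec|\tilde t|$, so the same bound applies.

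(b) Substituting Eq. (7) into $t=e-x^T\Delta$ gives
$$t(1+x_S^Ta_S)=e-(a_S-a_{S^c})^Tv^0.$$
The last term is $\prec N^{-1/2}$, since $\|v^0\|_1\prec1$. So are $x_J^Th_J$ and $x_S^Ta_S-x_{S\setminus J}^T\tilde a_{S\setminus J}$. Hence $|t-\tilde t|\prec N^{-1/2}$ and $\|ta-\tilde t\tilde a\|_\infty\prec1/N$.

On $W\setminus J$, the vector $v^0$ solves the reduced LCP with its input shifted by
$$\phi:=ta-\tilde t\tilde a+(M-M^0)v^0+O^0v_J^0,\qquad\|\phi\|_\infty\prec1/N.$$
Let $q:=v^0_{W\setminus J}-\tilde v^0$. Complementarity gives $c\|q\|^2\le q^TM^0q\le-\phi^Tq$. Since $q$ has $\prec\sqrt N$ nonzero entries, $\|q\|_1\prec N^{-1/2}$. Also $\|v^0_J\|_1\prec N^{-1/2}$. Lemma 3(b) now gives $\eta_0^J\prec1/N$.

For Eq. (11), write $v,\tilde v$ for $v^{i+1},\tilde v^{i+1}$. Put $q:=v-\tilde v$ and $A:=B_i\cap\tilde B_i$. Since $(Mv)_A=-\mu_A=(M^0\tilde v)_A$,
$$M^0_{AA}q_A=-M^0_{AE}q_E-((M-M^0)v)_A.$$
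Each entry on the right is $\prec N^{-1/2}\|q_E\|_1+\|v\|_1/N$. By Lemma 3(c), $\|q_A\|_1$ is at most $C|A|$ times the largest entry. As $|A|\prec\sqrt N$, we get $\|q\|_1\prec\|q_E\|_1+N^{-1/2}\|v\|_1$.

For $l\in E$, one of $v_l,\tilde v_l$ is zero. The equation for the other gives $|q_l|\prec\mu_l+N^{-1/2}(\|v\|_1+\|\tilde v\|_1)$. Finally, $\eta_{i+1}^J\prec N^{-1/2}\|q\|_1+\|v\|_1/N$. Combining these three bounds proves Eq. (11). ∎

We can now make the recursion of Section 3 rigorous.

**Lemma 6.** *For every fixed $i$, uniformly over $J$ of any fixed size,*
$$\|p^i\|_\infty+\|\tilde p^i\|_\infty\prec\delta_i,\qquad|B_i\triangle\tilde B_i|\prec1,\qquad\eta_{i+1}^J\prec\delta_i/\sqrt N.$$

*Proof.* We show by induction that $\|p^i\|_\infty\prec\delta_i$ and $\eta_i^J\prec\min(1/N,\delta_i)$ for all $J$ of bounded size. The stated bounds are obtained along the way. Lemmas 4 and 5(b) give the case $i=0$. Assume the claim for $i$.

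*Near-ties are rare.* For any $L$, let $T$ count the $j\in W$ with $|\mu_j-p_j^i|\le L/N$. If all members of a set $J$ are counted, then outside a negligible event they satisfy $|\mu_j-\tilde p_j^i|\le N^{-1+o(1)}$ in the iteration that omits $J$. Summing Lemma 5(a) over sets of size $\ell$ gives
$$\mathbb E\binom T\ell\le N^{o(1)}\Big(1+\sum_{j\in W}\min\Big(1,\frac1{N\mu_j}\Big)\Big)^\ell\le N^{o(1)}.$$
The last step uses regularity on dyadic ranges of $\mu_j$. Since $\ell$ is arbitrary, $T\prec1$.

*The two iterations stay close.* Every $l\in E\setminus J$ has $|\mu_l-p_l^i|\le\eta_i^J\prec1/N$. So $|E|\prec1$. All margins in $B_i\cup\tilde B_i$ are $\prec\delta_i$, and so
$$\|v^{i+1}\|+\|\tilde v^{i+1}\|\prec\sqrt{m_i}\,\delta_i,\qquad\|v^{i+1}\|_1+\|\tilde v^{i+1}\|_1\prec m_i\delta_i.\tag{12}$$
Since $m_i\le\sqrt N$, Eq. (11) gives $\eta_{i+1}^J\prec\delta_i/\sqrt N\le\min(1/N,\delta_{i+1})$.

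*The errors cancel.* For any $j$, take $J=\{j\}$. Then $\tilde v^{i+1}$ is $\mathcal H_j$-measurable. Lemma 3(a) and Eq. (12) give $|\tilde p_j^{i+1}|\prec\sqrt{m_i/N}\,\delta_i=\delta_{i+1}$. Adding $\eta_{i+1}^J$ gives $|p_j^{i+1}|\prec\delta_{i+1}$. ∎

### A.8 Proof of Theorem 2 (Lower bound)

We need a supply of small margins and a finer comparison of the two iterations. We state both here and prove them in Appendix A.9. Let $I_0:=\{j\notin S:\theta_j^*=0\}$.

**Lemma 7.** *Given $r$, $I_0$, and $z_{I_0^c}$, on $\{|S|\le s\}$, the margins in $I_0$ are i.i.d. with a nondecreasing density on $[0,\lambda]$. Let $q_0$ be its value at $0$, and let $\kappa:=q_0|I_0|$. Under Assumption 4, $\Pr[\kappa\ge sN^{-\zeta}]\to1$ for every $\zeta>0$.*

**Lemma 8.** *Let $\omega_i:=10^{-i}/4$. For any $L$, uniformly over sets $J\subseteq\{j:\mu_j\le L\delta_i\}$ of any fixed size, $Q(\eta_i^J>N^{-\omega_i}\delta_i)\le N^{-\omega_i}$ for large $N$.*

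Fix a small $\zeta>0$, and put $\zeta_i:=2\cdot3^i\zeta$ and $u_i:=\delta_iN^{-\zeta_i}$. We require $\zeta_k<\omega_k$, and $\zeta_i+\zeta<\beta_i$ whenever $\beta_i>0$. Call a regular $(z,r)$ *favorable* if, for each $i<k$, there is a set $J_i\subseteq I_0$ with margins in $(u_i,2u_i]$ and
$$|J_i|=\lfloor su_iN^{-\zeta}\rfloor\ \text{ if }\beta_i>0,\qquad |J_i|=1\ \text{ otherwise}.$$

*Favorable configurations are likely enough.* Condition as in Lemma 7, on the event $\kappa\ge sN^{-\zeta/2}$. Since $q_0\le1/\lambda$, we have $|I_0|\to\infty$ for small $\zeta$. Split $I_0$ into $k$ nearly equal groups. The number of margins from group $i$ in $(u_i,2u_i]$ is binomial with mean at least $\kappa u_i/(2k)$, and these numbers are independent. Regularity fails with negligible probability. Hence
$$\Pr[\text{favorable}]\ge N^{\gamma_k-C\zeta},\quad\text{and}\quad\Pr[\text{favorable}]\to1\ \text{ if }\beta_{k-1}>0.\tag{13}$$

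*Errors propagate from each step to the next.* Fix a favorable $(z,r)$ and its sets $J_i$. Let
$$\mathcal A_i:=\{|B_i\cap J_i|\ge|J_i|/\log N\},$$
and let $\mathcal A_{-1}$ be the whole space. Take $J\subseteq J_i$ of fixed size $\ell$. Since $h_J=0$, the pairs $(Z_j,x_j)$ for $j\in J$ are i.i.d. centered Gaussians, independent of $(Z_{J^c},x_{J^c},\varepsilon_n)$. Given the latter variables, the $\tilde p_j^i$ for $j\in J$ are therefore i.i.d. $\mathcal N(0,\varsigma^2)$.

We claim that $\varsigma\ge N^\zeta u_i$ on $\mathcal A_{i-1}$, up to an event of probability $o(1)$. For $i=0$, we have $\varsigma\ge|\tilde t|\delta_0$. The numerator of $\tilde t$ is Gaussian with variance at least one, so $|\tilde t|\ge N^{-\zeta}$ with probability $1-o(1)$. For $i\ge1$, on $\mathcal A_{i-1}$,
$$\|v^i\|\ge c\|\mu_{B_{i-1}}\|\ge c\,u_{i-1}\sqrt{|J_{i-1}|/\log N}\ge\sqrt N\delta_i\,N^{-\frac74\zeta_{i-1}-o(1)}.$$
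By Lemma 8, the same bound holds for $\|\tilde v^i\|$, up to probability $o(1)$. Since $\varsigma^2=(\tilde v^i)^TM^0\tilde v^i/N$, we get $\varsigma\ge\delta_iN^{-2\zeta_{i-1}}\ge N^\zeta u_i$. This proves the claim.

When $\varsigma\ge N^\zeta u_i$, each $\tilde p_j^i$ exceeds $3u_i$ with conditional probability at least $1/3$. By Lemma 8, $\eta_i^J<u_i$ with probability $1-o(1)$, and then every such $j$ belongs to $B_i$. Thus
$$Q(J\cap B_i\ne\emptyset)\ge\big(1-(2/3)^\ell\big)Q(\mathcal A_{i-1})-o(1).\tag{14}$$

If $|J_i|=1$, Eq. (14) says $Q(\mathcal A_i)\ge Q(\mathcal A_{i-1})/3-o(1)$. If $\beta_i>0$, average Eq. (14) over all $\ell$-subsets $J$ of $J_i$. Outside $\mathcal A_i$, a uniformly chosen subset meets $B_i$ with probability at most $\ell/\log N$. Since $\ell$ is arbitrary, $Q(\mathcal A_i)\ge Q(\mathcal A_{i-1})-o(1)$.

It follows that $Q(K_n>k)\ge3^{-k}-o(1)$, and that $Q(K_n>k)\to1$ if $\beta_{k-1}>0$. Combine this with Eqs. (6) and (13), and let $\zeta\to0$. Theorem 1 gives the matching upper bound. ∎

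### A.9 Lower bound: the two lemmas

*Proof of Lemma 7.* For $j\in I_0$ we have $h_j=0$, so $g_j$ enters Eq. (3) only through $\exp(-Ng_j^2/(2R^2))$. This proves the first claim. When $R\ge\sqrt N/L$, the margin density is at most $Cq_0$ on $[0,u_*]$, after decreasing $u_*=N^{-o(1)}$ if necessary.

Let $(z,r)\in\mathcal G$, and let $j\in S$ have $\theta_j^*=0$. Move $z_j$ to any inactive value with margin at most $u_*$. Then $\rho$ and $\|g\|$ decrease. Also $\xi$ decreases by $\lambda|\theta_j|/R\le L/\sqrt N$. Since $\xi\ge-L$, its square increases by at most $1$. So $f(z,r)\le Lf(z',r)$, while $\kappa$ increases by $q_0\le L$. The old value of $z_j$ ranges over a set of length at most $2L$.

Let $V$ be the number of false positives. Integrating and summing over $j$ gives, for any $\kappa_0>0$,
$$\mathbb E\big[V\,1\{\mathcal G,\ \kappa\le\kappa_0\}\big]\le L\,\mathbb E\big[\#\{j\in I_0:\mu_j\le u_*\}\,1_{\mathcal E}\big]\le L(\kappa_0+1),$$
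where $\mathcal E:=\{\kappa\le\kappa_0+L,\ R\ge\sqrt N/L,\ |S|\le s\}$. Take $\kappa_0=sN^{-\zeta}$. By Assumption 4, $V\ge sN^{-o(1)}$ with probability tending to one. Markov's inequality and $\alpha>0$ finish the proof. ∎

*Proof of Lemma 8.* The case $i=0$ follows from $\eta_0^J\prec1/N$. Assume the claim for $i$, write $\omega:=\omega_i$, and take $J\subseteq\{j:\mu_j\le L\delta_{i+1}\}$.

If $m_i\ge N^{\omega/4}$, Lemma 6 gives $\eta_{i+1}^J\prec\delta_{i+1}/\sqrt{m_i}\le N^{-\omega/8}\delta_{i+1}$, which suffices.

Otherwise, outside a negligible event, $E=B_i\triangle\tilde B_i$ lies among the at most $N^{\omega/4+o(1)}$ coordinates with margin at most $N^{o(1)}\delta_i$. Consider such an $l\notin J$ with $\mu_l\ge N^{-\omega/2}\delta_i$. If $l\in E$, then in the iteration that omits only $l$,
$$|\mu_l-\tilde p_l^i|\le\eta_i^J+\eta_i^{\{l\}}.$$
By the induction hypothesis and Lemma 5(a), this has probability at most $N^{-\omega/2+o(1)}$.

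So with probability at least $1-N^{-\omega/4+o(1)}$, every member of $E$ either lies in $J$ or has margin below $N^{-\omega/2}\delta_i$. Since $|E|\prec1$, Eqs. (11) and (12) then give $\eta_{i+1}^J\le L(N^{-\omega/2}+N^{-1/4})\delta_{i+1}$. ∎

### A.10 Proof of Proposition 1

Let $U$ be the soft thresholding of $X^Ty$ at $\lambda$. Given $y$, the entries of $X^Ty$ are i.i.d. centered Gaussians with variance $\|y\|^2/N$. Outside a negligible event, this variance is $1+o(1)$, and the numbers of entries with magnitude above $\lambda$ and above $\lambda+1$ are both $N^{\alpha+o(1)}$. Since the entries are $\prec1$, we get $\|U\|^2=N^{\alpha+o(1)}$.

The eigenvalues of $X^TX$ lie in $[c,C]$ outside a negligible event, and $X^TX\theta=X^Ty-g$. Therefore $c\|\theta\|^2\le\sum_j|\theta_j||U_j|$ and $|U_j|\le|(X^TX\theta)_j|$. So $\|\theta\|^2=N^{\alpha+o(1)}$.

Lemma 2(a) with $s=D$ gives $\|\theta\|_\infty\prec1$, and hence $|S|\ge N^{\alpha-o(1)}$. For the reverse bound, fix $\zeta>0$ and apply Lemma 2(c), whose proof is uniform in $s$, with dyadic $s\ge N^\zeta$. On $\{s/2<|S|\le s\}$, at least $s/4$ coefficients exceed $N^{-\zeta}$ in magnitude. So $|S|\le N^{\alpha+2\zeta+o(1)}$ outside a negligible event. Since $\zeta$ is arbitrary and every selected variable is a false positive, the assumptions hold. ∎

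### A.11 Proof of Proposition 2

Work on $\{\max_n|S_n|\le s\}$, and discard the exceptional events of Lemma 4 and Eq. (2). In each fold, $\sigma^{(i)}$ differs from $\sigma^{(0)}$ only on $B_0\cup B_i$, which has size $\prec m_0$. In particular, $\hat S:=\operatorname{supp}\hat\theta$ has size at most $(1+o(1))s$.

By the proof of Lemma 4, every variable that changes has *full-data* margin $\prec\delta_0$. Lemma 2(c) with $N'=N$ shows that these variables, over all folds together, form a set $U$ with $|U|\prec m_0$. In particular, $|U|=o(s)$.

We run the iteration on a set of columns $T$. For the first claim, $T$ consists of $\hat S$ and the (up to) $s$ inactive variables with the largest absolute gradient, which we find in $O(D)$ operations. This set contains $U$, so the restriction does not change the iterates. For the second claim, $T=[D]$, and a repeated sign pattern certifies optimality.

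Deleting row $n$ is equivalent to adding the basis vector $e_n$ as an unpenalized column. So consider the Gram matrix of the full-data columns in $T$ together with $e_n$, pivoted on $\hat S$ as in Eq. (7). Inverting the block on $\hat S$ costs $O(Ns^2)$. The columns of the pivot indexed by $e_1,\dots,e_N$ cost $O(Ns|T|)$ in total. A column indexed by a variable in $U$ costs $O(N|T|)$. We compute it once, when it is first needed. Its entry in row $e_n$ is, up to sign, an entry of column $e_n$.

Given these columns, each iterate requires one linear solve, indexed by $e_n$ and the changed variables, and one matrix-vector product. Five steps in all folds therefore cost $N^{1+o(1)}(m_0^3+|T|m_0)$. Since $m_0=\max(1,s/\sqrt N)$ and $\alpha>0$, this cost is $o(Ns^2+Ns|T|)$. Taking $|T|\le3s$ or $|T|=D$ gives the two claims. ∎
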